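# The Width Needed to Replace a Shallow Ensemble Adversarial Defense

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng and Mu showed that, under their assumptions, two multilayer perceptrons (MLPs) joined by the average or the max combiner classify ambiguous pairs better than one randomly drawn MLP. We study how far this can be strengthened when the competitor is the *best* single MLP of the same depth. Our ensembles have $N$ members with one hidden layer, $C$ classes and bounded path norm. The single MLP must reproduce every ensemble decision of margin $\gamma$ with logit margin one, and its logits may grow linearly with slope up to $\exp(\gamma^{-\alpha})$, for an absolute $\alpha>0$. We fix $N,C\ge2$, let $\gamma\to0$, and allow input dimension and base width up to $1/\gamma$. For the average combiner, width polynomial in $1/\gamma$ suffices. For the max combiner with $(N,C)\neq(2,2)$, the worst-case width $W$ satisfies

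$$\Omega(N^2C)\le \frac{\log W}{\log^2(1/\gamma)}\le O(N^2C\log C).$$

For softplus base MLPs, the lower bound holds on a dataset in which every differently labeled pair is ambiguous. Its main ingredient is a degree lower bound for deciding which of several groups of numbers contains the largest one.

## 1 Introduction

A classifier that is accurate on natural examples can often be defeated by a small change of its input. Adversarial defense therefore considers the largest loss in a neighborhood of each example. For a vector function $\mathbf f$, write $\operatorname{mar}(\mathbf f,\mathbf x,y)=f_y(\mathbf x)-\max_{c\ne y}f_c(\mathbf x)$ for its margin. For a network with logits $\mathbf z$, a weighted dataset $D$ and an attack strength $\varepsilon$, we use the risk

$$R_{adv}(\mathbf z)=\mathbb E_{(\mathbf x,y)\sim D}\Big[\max_{\|\mathbf x'-\mathbf x\|_\infty\le\varepsilon}\log\big(1+e^{-\operatorname{mar}(\mathbf z,\mathbf x',y)}\big)\Big].\tag{1}$$

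This is a lower bound on the adversarial cross-entropy risk. The zero network has $R_{adv}=\log 2$.

A popular defense combines the class probabilities of several networks. Deng and Mu [1] analyze it on *ambiguous pairs*, which are examples with different labels that lie so close together that a flat MLP gives them almost the same scores. Their theorem compares two base MLPs with one random MLP from the same family, and it treats the average and max combiners alike. Their experiments suggest more, since an ensemble there also beats a considerably larger single network.

This raises the question of how large a single network an ensemble can provably beat. The mechanism in [1] does not answer it, because one MLP of twice the width obtains the same guarantee (Proposition 4.6).

We answer the question for norm-bounded MLPs with one hidden layer, for fixed $N$ and $C$ and small margin $\gamma$ (Theorem 4.1). Small margins are the regime of ambiguous pairs. An average ensemble can always be replaced by one MLP of polynomial width. Unless $N=C=2$, a max ensemble can require quasi-polynomial width, with an exponent *quadratic* in the number of members. This holds even if the single MLP has weights exponential in a power of $1/\gamma$. Below that width, there is a dataset on which such an MLP cannot bring (1) below $\log2-\gamma$, although the ensemble has no adversarial example at all (Theorem 4.2).

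We also give a construction that turns any such max ensemble into a single MLP. It matches the exponent of the lower bound up to a factor $O(\log C)$.

## 2 Related Work

**Ensembles and Single Networks:** Tumer and Ghosh [2] analyze average and order-statistic combiners through variance reduction. Kondratyuk et al. [3] observe that ensembles can be more efficient than large single models. Allen-Zhu and Li [4] and Dern et al. [5] compare ensembles with single models under particular training procedures. It is well known that summing logits yields one wider network [6]. Our question concerns representation, with the combiner applied after the softmax.

**Polynomial Classifiers:** Minsky and Papert [7] showed that sign-representing an intersection of two majorities on $m$ bits requires unbounded degree. Beigel, Reingold and Spielman [8] obtained degree $O(\log m)$ from Newman's rational approximation [9], and Sherstov [10] proved the matching lower bound. The closest quasi-polynomial separation we know is that of Bun, Mande and Thaler [11], who show that intersections of two majorities have sign-rank $m^{\Theta(\log m)}$.

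In our terms, these lower bounds concern one corner of a decision region. A max ensemble has many corners, and we determine their joint cost. For comparing the maxima of two groups of $N$ integers between $0$ and $m$, the cited results give degree between $\Omega(\log m)$ and $O(N^2\log N\log m)$. Lemma A.2 and Section 5.2 give $\Theta(N^2\log m)$ once $m$ is large in terms of $N$.

**Lower Bounds for Shallow Networks:** Martens et al. [12] prove classification lower bounds that trade width against weight size. Eldan and Shamir [13] prove an $L_2$ lower bound using the fact that the Fourier transform of a neuron is supported on a line. We combine their observation with the random-restriction idea of Krause and Pudlák [14] to convert degree into width.

## 3 Notations and Preliminaries

Bold letters denote vectors, $[C]=\{1,\dots,C\}$, and the input domain is $\mathcal X=[-1,1]^d$. We fix an activation $\sigma$, either ReLU or softplus. Unless stated otherwise, an *MLP of width $W$* has one hidden layer, with logits

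$$z_c(\mathbf x)=b_c+\sum_{j=1}^W a_{cj}\,\sigma(\mathbf w_j\cdot\mathbf x+b'_j),\qquad c\in[C],$$

and scores $\mathbf h=\operatorname{softmax}(\mathbf z)$. This is the case $L=2$ of [1], with biases allowed. Its *path norm* is

$$\|\mathbf z\|_{\rm path}=\max_c\Big(|z_c(\mathbf 0)|+\sum_j|a_{cj}|\,\|\mathbf w_j\|_1\Big).$$

Since $\sigma$ is 1-Lipschitz, $|z_c(\mathbf x)|\le\|\mathbf z\|_{\rm path}(1+\|\mathbf x\|_\infty)$.

The average ensemble of $\mathbf h^1,\dots,\mathbf h^N$ has scores $\frac1N\sum_i h^i_c$, and the max ensemble has scores $\max_i h^i_c$.

We write $\mathcal T(H,\Omega)$ for the set of finite sums $\sum_k a_k\cos(\mathbf u_k\cdot\mathbf x+\theta_k)$ with $\sum_k|a_k|\le H$ and $\|\mathbf u_k\|_1\le\Omega$. A product of members of $\mathcal T(H,\Omega)$ and $\mathcal T(H',\Omega')$ lies in $\mathcal T(HH',\Omega+\Omega')$.

The constants $\alpha,c_0,c_1,\dots$ are positive and absolute. Inside proofs, implied constants may depend on $N$, $C$ and the norm bound $B$.

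## 4 A Width Theory for Ensemble Adversarial Defense

Our main result measures the advantage of an ensemble by the width that one MLP needs to make the same decisions.

**Theorem 4.1.** *Fix $N,C\ge2$ and $B\ge4$. Let $W_{\rm avg}(\gamma)$ and $W_{\max}(\gamma)$ be the replacement widths of Definition 4.5, under Assumptions 4.3 and 4.4. For all $\gamma\le\gamma_0(N,C,B)$:*

1. *$W_{\rm avg}(\gamma)\le\gamma^{-c_2}$.*
2. *If $N=C=2$, then $W_{\max}(\gamma)\le2/\gamma$.*
3. *If $(N,C)\ne(2,2)$, then*
$$c_1N^2C\;\le\;\frac{\log W_{\max}(\gamma)}{\log^2(1/\gamma)}\;\le\;c_2N^2C\log C.$$

The lower bound comes from the following example.

**Theorem 4.2.** *Fix $N,C\ge2$ with $(N,C)\ne(2,2)$. For all sufficiently small $\gamma$, there are $N$ base MLPs satisfying Assumption 4.3 with $B=4$, a finite weighted dataset $D$, and an attack strength $\varepsilon\in(\gamma/2,\gamma]$ with the following properties. Put $W_0=\exp(c_1N^2C\log^2(1/\gamma))$.*

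1. *The $L_\infty$-ball of radius $\varepsilon$ around each example lies in $\mathcal X$, and the max ensemble has margin at least $\gamma$ on it.*
2. *Every MLP of width at most $W_0$ satisfying Assumption 4.4 has $R_{adv}\ge\log2-\gamma$. This remains true if each neuron has its own Lipschitz activation.*
3. *Every ReLU MLP of width at most $W_0$, whose parameters have at most $\gamma^{-\alpha}$ bits on each side of the binary point, has margin at most zero somewhere in one of these balls.*
4. *For softplus, the base MLPs satisfy the curvature and Jacobian conditions of [1, Assumption 4.2] with absolute constants. For each fixed control variable $J>2$ and small enough $\gamma$, every differently labeled pair in $D$ is ambiguous in the sense of [1, Definition 4.3].*

The assumptions and the definition are as follows.

**Assumption 4.3 (Base MLP Requirement).** The input dimension and the width of each base MLP are at most $1/\gamma$. Each base MLP has path norm at most $B$.

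**Assumption 4.4 (Single MLP Requirement).** The logits of the single MLP satisfy $|z_c(\mathbf x)|\le\exp(\gamma^{-\alpha})(1+\|\mathbf x\|_\infty)$ on $\mathbb R^d$. The constant $\alpha$ is fixed in Section A.4.

**Definition 4.5 (Replacement Width).** An MLP $\mathbf z$ *replaces* an ensemble $\mathbf h_e$ if, for all $\mathbf x\in\mathcal X$ and $y\in[C]$,
$$\operatorname{mar}(\mathbf h_e,\mathbf x,y)\ge\gamma\ \Longrightarrow\ \operatorname{mar}(\mathbf z,\mathbf x,y)\ge1.$$
The *replacement width* of a combiner is the least $W$ such that every ensemble satisfying Assumption 4.3 is replaced by an MLP of width at most $W$ satisfying Assumption 4.4.

For comparison, consider the mechanism of [1] on a pair $((\mathbf x,y),(\mathbf x',y'))$, with $\tau=\frac12+\frac1J$. Say that $\mathbf h$ *handles* $\mathbf x$ if the following hold.

- It predicts $y$ at both points, and $h_y(\mathbf x)\ge\tau\ge h_y(\mathbf x')$.
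- At both points, each class that is neither true nor predicted has score at most $(1-h_y)/(C-1)$.

The proof in [1] credits the ensemble only when each of its two members handles a point, and then credits it with the handled points. Its loss counts ties as correct.

**Proposition 4.6.** *Suppose that each of two MLPs, of any common depth, handles a point of the pair. Then the single MLP of twice the width with logits $\mathbf z^1+\mathbf z^2$ has nonnegative margin at every handled point.*

The upper bounds are proved in Section 5, and the other statements in Appendix A.

**Assumption Discussion.** Assumption 4.3 expresses the weight regularization that motivates the MLP requirement of [1]. Assumption 4.4 is a weak form of its Jacobian bound, together with a bound at the origin. We do not use the acceptability assumption of [1].

A norm bound is essential for the difference between the combiners. If $C\ge3$ and path norm $1/\gamma$ is allowed, then even the average of two MLPs can require width $\exp(\Omega(\log^2(1/\gamma)))$, as shown at the end of Section A.4.

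## 5 Replacing an Ensemble by One MLP

We express the base scores as trigonometric sums, select the winning class by a polynomial, and convert the result into an MLP. Throughout, $\mathbf x\in\mathcal X$ is a point where the ensemble has margin at least $\gamma$ for class $y$.

### 5.1 Scores as Trigonometric Sums

A base logit has the form $z(\mathbf 0)+\sum_ja_j\|\mathbf w_j\|_1\,\phi_j(\mathbf w_j\cdot\mathbf x/\|\mathbf w_j\|_1)$, where $\phi_j$ is 1-Lipschitz on $[-1,1]$ and $\phi_j(0)=0$. Extend $\phi_j$ by reflection to a function of period 4. By Parseval, its Fourier coefficients satisfy $\sum_k(\pi k/2)^2|\hat\phi_j(k)|^2\le1$. Cauchy–Schwarz and $|\hat\phi_j(0)|\le1$ then give
$$\sum_k|\hat\phi_j(k)|\le3,\qquad \sum_{|k|>K}|\hat\phi_j(k)|\le K^{-1/2}.$$
Each logit is therefore within $BK^{-1/2}$ of a member of $\mathcal T(3B,2K)$ on $\mathcal X$.

Let $Z_i=\sum_ce^{z^i_c}$ and $\rho=(Ce^{3B})^{-N}\prod_iZ_i$. On $\mathcal X$ we have $\rho\ge\beta:=e^{-4BN}$, and
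$$\rho\,h^i_c=(Ce^{3B})^{-N}e^{z^i_c}\prod_{j\ne i}Z_j .$$
Substitute the approximate logits with $K=O(\gamma^{-2})$, and truncate each exponential series at degree $O(\log(1/\gamma))$. Each truncated exponential has coefficient sum at most $e^{3B}$. For small $\gamma$ we obtain
$$q_{ic}\in\mathcal T(1,\gamma^{-3}),\qquad |q_{ic}-\rho h^i_c|\le\beta\gamma/4\ \text{ on }\mathcal X.\tag{2}$$
Applying the ensemble's combiner to the $q_{ic}$ thus gives margin at least $\beta\gamma/2$ at $\mathbf x$.

### 5.2 Weighting the Orderings

Put $\delta=\beta\gamma/(4N)$, $S=\lceil\log_2(1/\delta)\rceil$ and $E=\lceil\log_2(5C)\rceil$. We use a positive variant of Newman's polynomial [9]:
$$A(t)=\prod_{j=0}^{S}\big(t^2+s_jt+s_j^2\big)^E,\qquad s_j=2^{1-j}.$$
Each quadratic is at least $3s_j^2/4$. The ratio of its values at $t$ and $-t$ is at least 1 for $t\ge0$, and at least $7/3$ for $t\in[s_j/2,s_j]$. Hence
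$$A\ge2^{-ES(S+1)}\ \text{ on }\mathbb R,\qquad A(t)\ge5C\,A(-t)\ \text{ for }t\in[\delta,2].\tag{3}$$

For classes $c\ne c'$, list the numbers $q_{ic},q_{ic'}$ as $v_1,\dots,v_{2N}$. Give each ordering $\pi$ of this list the weight
$$\prod_{a<b}A\big(v_{\pi(a)}-v_{\pi(b)}\big).$$
These are the weights of the Babington Smith ranking model [15]. Let $Q_{cc'}$ be the total weight, and let $R_{cc'}$ be the weight of the orderings that start with an entry of class $c'$. Both are polynomials in the $q$'s.

**Claim.** *If $y\in\{c,c'\}$, the orderings that start outside class $y$ have weight at most $Q_{cc'}/(4C)$.*

*Proof.* The largest entry exceeds all entries of the other class by at least $\beta\gamma/2$. So the sorted list has a gap of at least $\delta$ above which all entries belong to class $y$. Call these entries *high*.

Consider an ordering whose first high entry has $a\ge1$ predecessors, and move that entry to the front. This reverses exactly $a$ pairs, each with difference at least $\delta$. By (3), it multiplies the weight by at least $(5C)^a$. For fixed $a$ the move is injective. The orderings that do not start with a high entry therefore have weight at most $Q_{cc'}\sum_{a\ge1}(5C)^{-a}\le Q_{cc'}/(4C)$. ∎

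The accuracy factor $5C$ does not depend on $N$, and this avoids a factor $\log N$. We now clear denominators as in [8]:
$$G_c=\Big(\frac12-\sum_{c'\ne c}\frac{R_{cc'}}{Q_{cc'}}\Big)\prod_{c'\ne c}Q_{cc'}.$$
By the claim, the bracket is at least $1/4$ for $c=y$ and at most $-1/4$ otherwise. Each weight has at most $2N^2$ factors, so (3) gives
$$G_y\ge\mu,\qquad G_c\le-\mu\ \ (c\ne y),\qquad\text{where }\ \mu=\tfrac14\,2^{-2N^2CES(S+1)}.\tag{4}$$

### 5.3 Assembling the Network

**Average Combiner:** Approximate each $\frac1N\sum_iq_{ic}$ within $\beta\gamma/8$ using Lemma A.1, and multiply by $4/(\beta\gamma)$. The margin is at least one. For small $\gamma$, the width and path norm are at most $\gamma^{-c_2}$.

**Max Combiner:** By (2), each quadratic factor of $A(v_a-v_b)$ lies in $\mathcal T(12,2\gamma^{-3})$. The polynomial $G_c$ is a sum of $O(1)$ products of $O(S)$ such factors. Hence $G_c\in\mathcal T(H,\Omega)$ with $\log(H\Omega)=O(\log(1/\gamma))$.

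Approximate $G_c$ within $\mu/2$ using Lemma A.1, and divide by $\mu$. By (4), the margin is at least one. The logarithms of the width and the path norm are at most
$$(c_0+1)\log(1/\mu)+O(\log(1/\gamma))\le c_2N^2C\log C\,\log^2(1/\gamma),$$
because $S=(1+o(1))\log_2(1/\gamma)$.

**Two Members and Two Classes:** Let $g_i=z^i_1-z^i_2$. The max ensemble has scores $\operatorname{sigmoid}(\max_ig_i)$ and $\operatorname{sigmoid}(-\min_ig_i)$. Margin $\gamma$ for class 1 therefore implies $g_1+g_2\ge4\gamma$, and class 2 is symmetric. So $(\mathbf z^1+\mathbf z^2)/\gamma$ replaces the ensemble.

In all three cases the path norm is below $\exp(\gamma^{-\alpha})$ for small $\gamma$, so Assumption 4.4 holds. This proves the upper bounds in Theorem 4.1.

## 6 Conclusion, Limitation and Future Work

We have determined, up to a factor $O(\log C)$ in the exponent, how wide a shallow MLP must be to replace a norm-bounded max ensemble at small margins. For the max combiner with $(N,C)\ne(2,2)$, there are ambiguous datasets on which the ensemble beats every single MLP that satisfies Assumption 4.4 and has width below a quasi-polynomial threshold. For the average combiner, no superpolynomial separation exists under the same norm bound.

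The results have several limitations. They concern one hidden layer and worst-case synthetic data. The lower bound uses compactness, so $\gamma_0$ is not explicit and $N$ and $C$ must be fixed. It gives near-trivial logistic risk, and a misclassified or tied adversarial example for finite-precision ReLU networks, but it does not give a constant adversarial 0-1 risk. Removing these restrictions and closing the $\log C$ gap are open problems.

# Appendix

## A Proof of Theoretical Results

We first sketch the lower bound. The decision regions of a max ensemble have a corner wherever two scores of one class tie with a score of another class. A polynomial classifier must nearly vanish to order $\log(1/\gamma)$ along each corner. Doing so at all corners costs degree $\Omega(N^2C\log(1/\gamma))$ (Lemma A.2).

We then hide each input bit in three real coordinates, so that a given neuron rarely sees it (Lemma A.3). After averaging, a narrow MLP becomes a low-degree polynomial in the bits. Each unit of degree costs a factor $\gamma^{-\Omega(1)}$ in width.

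Besides Gordan's theorem of the alternative, we use three published results.

**(F1)** [10, Theorems 1.10 and 2.2]. There is $c_3>0$ such that the following holds for large odd $k$ and $M=\lceil c_3\log k\rceil$. There is a probability distribution $\pi$ on pairs $\mathbf v$ of odd integers in $[-k,k]$ with $\sum_{\mathbf v}\pi(\mathbf v)\operatorname{sgn}(\max(v_1,v_2))\,P(\mathbf v)=0$ for every polynomial $P$ of degree less than $M$. This is the dual form of the degree bound for two majorities, written in terms of their two sums.

**(F2)** [17, Theorem 3.2.12]. Suppose a sequence of plurisubharmonic (psh) functions on $\mathbb C^n$ is locally uniformly bounded above and does not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\rm loc}$, and almost everywhere, to a psh function not identically $-\infty$.

**(F3)** (Hörmander–Bombieri–Skoda [18]). If $\varphi\not\equiv-\infty$ is psh on $\mathbb C^n$ and $\epsilon>0$, there is an entire function $F\not\equiv0$ with $\int|F|^2e^{-\varphi}(1+\|\mathbf t\|_2^2)^{-n-\epsilon}<\infty$.

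### A.1 Lemma A.1 and Its Proof

**Lemma A.1.** *Let $G\in\mathcal T(H,\Omega)$ with $H,\Omega\ge1$, and let $0<\eta<1$. Some scalar-output MLP is within $\eta$ of $G$ on $\mathcal X$ and has width and path norm at most $(2dH\Omega/\eta)^{c_0}$. For softplus, the same bound holds for the operator norm of its Hessian on $\mathbb R^d$.*

*Proof.* This is the standard sampling argument [16]. Write $G=H\,\mathbb E\cos(\mathbf u\cdot\mathbf x+\theta)$ for a random $(\mathbf u,\theta)$ with $\|\mathbf u\|_1\le\Omega$. Both $G$ and its sample averages are $H\Omega$-Lipschitz in $L_\infty$. Apply Hoeffding's inequality on a grid of mesh $\eta/(12H\Omega)$. It gives an average of $O(dH^2\eta^{-2}\log(2H\Omega/\eta))$ terms within $\eta/3$ of $G$ on $\mathcal X$.

Replace each cosine by its piecewise linear interpolant on $[-\Omega,\Omega]$, with error $\eta/(3H)$. This takes $O(H\Omega/\eta)$ ReLUs with coefficients at most 2 in absolute value. For softplus, replace $\operatorname{ReLU}(t)$ by $\sigma(\lambda t)/\lambda$. The two differ by at most $1/\lambda$, so $\lambda=O(H^2\Omega/\eta^2)$ suffices. All implied constants here are absolute, and all the stated quantities are polynomially bounded. ∎

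### A.2 Lemma A.2 and Its Proof

The *winner problem* has $n$ variables $t_{c,i}\in\{0,\frac1m,\dots,1\}$, divided into groups $c\in[K]$.

- For $C\ge3$ and $N\ge2$, there are $K=C-1$ groups of size $N$.
- For $C=2$ and $N\ge3$, there are $K=2$ groups, of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$.

When exactly one group attains the largest value, call that group $T(\mathbf t)$. Real polynomials $P_1,\dots,P_K$ *solve* the problem if $P_{T(\mathbf t)}(\mathbf t)>P_c(\mathbf t)$ for all such $\mathbf t$ and all $c\ne T(\mathbf t)$.

**Lemma A.2.** *Let $m=k^4$, with $k$ odd and sufficiently large in terms of $N$ and $C$. Every solution contains a polynomial of degree at least $c_4N^2C\log m$.*

*Proof.* Take $M$ and $\pi$ from (F1). Fix $\kappa>0$, and suppose that solutions of degree $\Delta\le\kappa M$ exist for infinitely many $k$. We show that $32\kappa\ge N^2C/80$, which proves the lemma. Implied constants may also depend on $\kappa$.

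Scale each solution so that the largest supremum of $|P_c-P_{c'}|$ on the complex unit polydisc is one. After passing to a subsequence and relabeling, the pair $(1,2)$ attains it. By the maximum principle,
$$|(P_c-P_{c'})(\mathbf t)|\le\max(1,\|\mathbf t\|_\infty)^\Delta\quad\text{on }\mathbb C^n.\tag{5}$$

**Step 1: One corner.** A *corner* between groups $c\ne c'$ is a complex subspace $V=\{t_{c,i}=t_{c,i'}=t_{c',j}\}$ with $i\ne i'$. Put $P=P_c-P_{c'}$. We claim that, on the unit polydisc,
$$\frac1M\log|P(\mathbf t)|\le\frac14\log\Big(\operatorname{dist}(\mathbf t,V)+\frac1k\Big)+O(1).\tag{6}$$

Use the coordinates $\mathbf s=(t_{c,i}-t_{c',j},\,t_{c,i'}-t_{c',j})$ and $\mathbf t'$, where $\mathbf t'$ lists all variables except $t_{c,i}$ and $t_{c,i'}$. Consider the real box in which $\|\mathbf s\|_\infty\le k^{-3}$, $t_{c',j}\in[\frac12,\frac34]$, and the other entries of $\mathbf t'$ lie in $[0,\frac14]$.

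Let $(\mathbf s,\mathbf t')$ be a grid point of this box, and let $\mathbf v$ be as in (F1). Then $(\mathbf s+\mathbf v/k^2,\mathbf t')$ is a grid point. Its winner is $c$ if $\max(v_1,v_2)>0$, and $c'$ otherwise. So $P$ has the sign of $\max(v_1,v_2)$ there.

By (5), the polynomial $\lambda\mapsto P(\mathbf s+\lambda\mathbf v/k^2,\mathbf t')$ is bounded by $2^\Delta$ on $|\lambda|\le k$. By Cauchy's estimates, its terms of degree at least $M$ contribute at most $2^{\Delta+1}k^{-M}$ at $\lambda=1$. The other terms form a polynomial in $\mathbf v$ of degree less than $M$. Hence (F1) gives
$$\sum_{\mathbf v}\pi(\mathbf v)\,\big|P(\mathbf s+\mathbf v/k^2,\mathbf t')\big|\le2^{\Delta+1}k^{-M}.$$
Choose $\mathbf v^*$ with $\pi(\mathbf v^*)\ge(k+1)^{-2}$, and put $\mathbf s^*=\mathbf v^*/k^2$. At every grid point of the box,
$$|P(\mathbf s+\mathbf s^*,\mathbf t')|\le e^{O(M)}k^{-M}.\tag{7}$$

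Each side of the box contains at least $2k$ grid points, whereas $\Delta=O(\log k)$. On a side of length $l$ we can thus choose $\Delta+1$ equally spaced grid nodes with spacing at least $l/(2\Delta)$. At a complex point within $8l$ of all the nodes, the absolute values of the Lagrange basis polynomials sum to at most
$$(16\Delta)^\Delta\,2^\Delta/\Delta!\le(32e)^\Delta.$$
Interpolating in each coordinate extends (7) to all complex points with $\|\mathbf s\|_\infty\le k^{-3}$ and $\|\mathbf t'\|_\infty\le1$.

Fix such a $\mathbf t'$. On $\|\mathbf s-\mathbf s^*\|_\infty\le3$, (5) gives $|P|\le5^\Delta$. Apply the three-circles theorem on each complex line through $\mathbf s^*$, using $\log k/\log(3k^3)\ge1/4$. For $k^{-3}\le\varrho\le3$ and $\|\mathbf s-\mathbf s^*\|_\infty\le\varrho$, it yields
$$\log|P(\mathbf s,\mathbf t')|\le\frac M4\log\frac\varrho3+O(M).$$
Since $\|\mathbf s^*\|_\infty\le1/k$, this proves (6).

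**Step 2: Exact vanishing.** This step follows the method of Waldschmidt and Skoda [18] for reducing high multiplicity to simple vanishing.

A *link* is an intersection $Y$ of at most four corners whose pairs of groups form a path from group 1 to group 2. Its real codimension is at most 16. Put $U_k=\frac1M\log|P_1-P_2|$. Telescoping along the path shows that $U_k$ satisfies (6) with $Y$ in place of $V$.

By (5) and the normalization, (F2) applies to $U_k$. The limit $U$ satisfies, almost everywhere,
$$U\le\kappa\log\max(1,\|\mathbf t\|_\infty)\ \text{ on }\mathbb C^n,\qquad U\le\tfrac14\log\operatorname{dist}(\mathbf t,Y)+O(1)\ \text{ on the unit polydisc},$$
for every link $Y$. Apply (F3) with $\varphi=64U$.

The first inequality gives $\int|F|^2(1+\|\mathbf t\|_2^2)^{-32\kappa-n-\epsilon}<\infty$. Distinct monomials are orthogonal on spheres, so $F$ is a polynomial of degree less than $32\kappa+\epsilon$.

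The second inequality bounds $e^{-\varphi}$ below by a positive multiple of $\operatorname{dist}(\mathbf t,Y)^{-16}$, which is not integrable near any point of $Y$. So $F$ vanishes on the part of $Y$ inside the open polydisc, and hence on all of $Y$.

It remains to show that a nonzero polynomial vanishing on all links has degree at least $N^2C/80$.

**Step 3: Three algebraic facts.** For $Z\subset\mathbb C^p$, let $\omega(Z)$ be the least degree of a nonzero polynomial vanishing on $Z$. For $Z'\subset\mathbb C^{p'}$ we have
$$\omega(Z\times Z')\ge\min(\omega(Z),\omega(Z')),\tag{8}$$
$$\omega\big((Z\times\mathbb C^{p'})\cup(\mathbb C^p\times Z')\big)\ge\omega(Z)+\omega(Z').\tag{9}$$
For (8), a vanishing polynomial $Q$ of smaller degree has $Q(\mathbf x,\cdot)\equiv0$ for all $\mathbf x\in Z$, and therefore $Q(\cdot,\mathbf x')\equiv0$ for all $\mathbf x'$. For (9), fixing a generic $\mathbf x$ shows that $Q$ contains an $\mathbf x'$-monomial of degree at least $\omega(Z')$. Its coefficient is a nonzero polynomial in $\mathbf x$ that vanishes on $Z$.

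The third fact is in the spirit of [19]. For a finite set $I\subset\mathbb C$, let $Z(p,I)\subset\mathbb C^p$ consist of the points with two coordinates equal to the same element of $I$. Then
$$\omega(Z(p,I))\ge\binom p2\qquad\text{if }|I|\ge p-1.\tag{10}$$
We use induction on $p$, the case $p=1$ being trivial. Let $Q\ne0$ vanish on $Z(p,I)$.

- Suppose $Q$ vanishes on the hyperplane $x_1=a$ for every $a\in I$. Then its degree in $x_1$ is at least $p-1$, and its leading coefficient in $x_1$ vanishes on $Z(p-1,I)$.
- Otherwise, some restriction $Q|_{x_1=a}$ with $a\in I$ is nonzero. It is divisible by $\prod_{i\ge2}(x_i-a)$, and the quotient vanishes on $Z(p-1,I\setminus\{a\})$.

In both cases $\deg Q\ge p-1+\binom{p-1}2=\binom p2$.

**Step 4: The degree of $F$.** Whenever we fix variables below, we choose distinct generic values, so that $F$ stays nonzero. Let $I_1$ and $I_2$ be the sets of values given to groups 1 and 2.

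**Case I:** $C\le5$. Fix all groups except group 1, whose size is $p\ge\max(2,N/2)$. A corner between groups 1 and 2 is a link, so $F$ vanishes on $Z(p,I_2)$. By (10), $\deg F\ge p^2/4\ge N^2/16\ge N^2C/80$.

**Case II:** $C\ge6$ and $N\ge4$. Fix groups 1 and 2, and let $p=\lfloor N/2\rfloor$. For each group $c\ge3$, the links along the path $1,c,2$ show that $F$ vanishes whenever the variables of group $c$ lie in $Z(p,I_1)\times Z(N-p,I_2)$. By (8)–(10), $\deg F\ge(C-3)\binom p2\ge N^2C/72$.

**Case III:** $C\ge6$ and $N\le3$. Form $\lfloor(C-3)/3\rfloor$ disjoint triples $(c,c',c'')$ from the groups $3,\dots,K$, and fix all other groups. The equations
$$t_{c,1}=t_{c,2}=t_{c',1}=t_{1,1},\qquad t_{c'',1}=t_{c'',2}=t_{c',2}=t_{2,1}$$
define a link along the path $1,c,c',c'',2$. They cut out a nonempty set in the variables of the triple, and such a set has $\omega\ge1$. By (9), $\deg F\ge\lfloor(C-3)/3\rfloor\ge C/8\ge N^2C/72$.

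Letting $\epsilon\to0$ gives $32\kappa\ge N^2C/80$. ∎

### A.3 Lemma A.3 and Its Proof

**Lemma A.3.** *For every large integer $r$, there are probability measures $\nu_{\ell,b}$ on $\mathbb R^3$, indexed by $\ell\in[r]$ and $b\in\{0,1\}$, and a function $g\in\mathcal T(r,r^8)$, such that:*

1. *$|g-b|\le re^{-r/4}$ on the support of $\nu_{\ell,b}$.*
2. *For each $\mathbf w\in\mathbb R^3$, the laws of $\mathbf w\cdot\mathbf X$ under $\nu_{\ell,0}$ and $\nu_{\ell,1}$ coincide for all but at most two $\ell$.*
3. *Under each measure, $\mathbb E\big[(1+\|\mathbf X\|_\infty)\,1[\|\mathbf X\|_\infty>r^9]\big]\le e^{-r^2/2}$.*

*Proof.* We start from the classical window $\prod_{j\ge1}\operatorname{sinc}^2(j^{-4/3}t)$ [20]. Its Fourier transform has compact support, because $\sum_jj^{-4/3}<\infty$. The factors with $j\le(|t|/e)^{3/4}$ are at most $e^{-2}$. After dilation and normalization, we get a probability density $\psi(t)=O(e^{-\sqrt{|t|}})$ whose transform $\hat\psi(\zeta)=\int\psi(t)e^{-2\pi i\zeta t}dt$ is supported in $[-1,1]$. Put $\Psi(\mathbf x)=\prod_{i=1}^3r^{-5}\psi(r^{-5}x_i)$.

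Let $\mathbf v_\ell=(1,\ell,\ell^2)$ and $\theta_{\ell,b}=(2\ell+b)/(2r)$. Define $\nu_{\ell,b}$ on a periodic family of parallel lines by
$$\int f\,d\nu_{\ell,b}=\sum_{\mathbf j\in\mathbb Z^3}\int_0^1(f\Psi)\big(\mathbf j+t\mathbf v_\ell+(0,0,\theta_{\ell,b})\big)\,dt.$$
Poisson summation gives
$$\hat\nu_{\ell,b}(\boldsymbol\zeta)=\sum_{\mathbf k\in\mathbb Z^3,\ \mathbf k\cdot\mathbf v_\ell=0}\hat\Psi(\boldsymbol\zeta+\mathbf k)\,e^{2\pi ik_3\theta_{\ell,b}}.\tag{11}$$
At $\boldsymbol\zeta=\mathbf 0$ only $\mathbf k=\mathbf 0$ contributes, so the total mass is one.

**Part 1.** Let $\chi(u)=\cos^{2r^5}(\pi u)$ and
$$g(\mathbf x)=\sum_{\ell=1}^r\chi(x_2-\ell x_1)\,\chi(x_3-\ell^2x_1-\theta_{\ell,1}).$$
The Fourier coefficients of $\chi$ are nonnegative and sum to one, so $g\in\mathcal T(r,r^8)$ for large $r$.

The $\ell$-th term equals one on the support of $\nu_{\ell,1}$. On the support of any other $\nu_{\ell',b}$, its two arguments $u_1,u_2$ satisfy
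$$u_2-(\ell+\ell')u_1\equiv\theta_{\ell',b}-\theta_{\ell,1}\pmod 1.$$
The right side has distance at least $1/(2r)$ from $\mathbb Z$. So $u_1$ or $u_2$ has distance at least $1/(6r^2)$ from $\mathbb Z$. The term is then at most $e^{-\pi^2r/36}\le e^{-r/4}$.

**Part 2.** We may assume $\|\mathbf w\|_\infty=1$. If the two laws differ, then $\hat\nu_{\ell,0}(\boldsymbol\zeta)\ne\hat\nu_{\ell,1}(\boldsymbol\zeta)$ for some multiple $\boldsymbol\zeta$ of $\mathbf w$. By (11), $\|\boldsymbol\zeta+\mathbf k\|_\infty\le r^{-5}$ for some nonzero integer vector $\mathbf k\perp\mathbf v_\ell$. Thus $\|\boldsymbol\zeta\|_\infty\ge1/2$ and $|\boldsymbol\zeta\cdot\mathbf v_\ell|\le3r^{-3}$, which gives
$$|w_1+w_2\ell+w_3\ell^2|\le6r^{-3}.$$
The Lagrange basis polynomials for three distinct nodes in $[r]$ have coefficients at most $r^2$ in absolute value. Three such values of $\ell$ would therefore force $\|\mathbf w\|_\infty\le18/r<1$, a contradiction.

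**Part 3.** Before weighting by $\Psi$, each half-open unit cube has mass one. The expectation is thus at most $\sum_{s\ge r^9}O(s^3)e^{-\sqrt{s/r^5}}=r^{O(1)}e^{-r^2}$. ∎

### A.4 Proof of Theorem 4.2 and of the Lower Bound in Theorem 4.1

Let $m=k^4$ with $k$ large and odd. Put $r=m^2$ and $\Delta=\lceil c_4N^2C\log m\rceil$. We relate $m$ to $\gamma$ below.

**Hard Distribution.** Write each variable of the winner problem as the mean of $m$ bits. This defines $T(\mathbf b)$ for those $\mathbf b\in\{0,1\}^{nm}$ that have a unique winner.

No polynomials of degree less than $\Delta$ in $\mathbf b$ solve the problem. Otherwise, averaging over permutations of the bits of each variable would give a solution of degree less than $\Delta$ in $\mathbf t$ [10, Proposition 2.6], contrary to Lemma A.2. By Gordan's theorem, there is a random pair $(\mathbf b,y')$ with $y'\ne y:=T(\mathbf b)$ such that
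$$\mathbb E\big[P_y(\mathbf b)-P_{y'}(\mathbf b)\big]=0\quad\text{for all }P_1,\dots,P_K\text{ of degree less than }\Delta.\tag{12}$$

Draw $\boldsymbol\ell\in[r]^{nm}$ uniformly and independently of $(\mathbf b,y')$. Then draw blocks $\mathbf X_j\sim\nu_{\ell_j,b_j}$ independently. The input is
$$\mathbf x=\big(\mathbf X/(mr^9),\ \mathbf 0\big)\in\mathbb R^d,\qquad d=3nm+C,$$
where the last $C$ coordinates are zero. Let $\mathcal E$ be the event $\|\mathbf X\|_\infty\le r^9$. On $\mathcal E$ we have $\|\mathbf x\|_\infty\le1/m$.

**Ensemble Classifier.** As a function of $\mathbf x$, the mean of $g(\mathbf X_j)$ over the $m$ blocks of $t_{c,i}$ lies in $\mathcal T(m^2,m^{35})$. Also $d\le m^2$ for large $m$. Lemmas A.1 and A.3 therefore give a scalar MLP $f_{c,i}$ with
$$|f_{c,i}(\mathbf x)-t_{c,i}|\le1/(8m)\quad\text{on }\mathcal E.$$
Its width, path norm and (for softplus) Hessian norm are at most $m^{c_5}$.

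Put $\eta=m^{-c_5-2}$ and $\alpha=1/(2c_5+8)$. Given $\gamma$, take the largest odd $k$ with $m^{c_5+4}\le1/\gamma$. For small $\gamma$, this gives $m\ge\gamma^{-\alpha}$.

**Case I:** $C=2$. Use one member for each variable $t_{c,i}$. Its logit for class $c$ is $1+\eta f_{c,i}$, and its other logit is zero. On $\mathcal E$, the ensemble score of class $c$ is $\operatorname{sigmoid}(1+\eta\max_if_{c,i})$.

**Case II:** $C\ge3$. Member $i$ has logits
$$z^i_c=1+\eta f_{c,i}\quad(c<C),\qquad z^i_C=-e\eta\sum_{c<C}f_{c,i}.$$
The first-order terms in the softmax denominator cancel. On $\mathcal E$, the denominator is $Z+O(\eta^2)$ with $Z=(C-1)e+1$. Hence
$$h^i_c=\frac eZ(1+\eta f_{c,i})+O(\eta^2)\quad(c<C),\qquad h^i_C=\frac1Z+O(\eta).$$

The winning group leads by at least $1/m$. In both cases, the ensemble margin on $\mathcal E$ is therefore $\Omega(\eta/m)$, which exceeds $5\gamma$ for large $m$.

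Finally, add the $c$-th of the last $C$ input coordinates to the $c$-th logit of each member, using $\sigma(t)-\sigma(-t)=t$. This changes nothing on our inputs. The members now have width at most $C(m^{c_5}+2)\le1/\gamma$ and path norm at most 4. Their logits are 2-Lipschitz in $L_\infty$. Softmax is $\frac12$-Lipschitz in $L_\infty$, so the ensemble margin is 2-Lipschitz.

Let $\varepsilon\in(\gamma/2,\gamma]$ be a power of two. Define $D$ as the law of $(\mathbf x,y)$ conditioned on $\mathcal E$, with $\mathbf x$ rounded to the nearest point of $\varepsilon\mathbb Z^d$. This law has finite support. Each attack ball lies in $\mathcal X$, and each of its points is within $2\gamma$ of an unrounded input with the same label. The margin there is at least $5\gamma-4\gamma=\gamma$. This proves Part 1.

**Single Classifier.** We prove Part 2 under the weaker condition
$$|z_c(\mathbf x)|\le e^{m^3}(1+\|\mathbf x\|_\infty).\tag{13}$$
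Take $c_1=c_4\alpha^2/4$, so that $W_0\le m^{\Delta/4}$.

For a given neuron, call block $j$ *visible* if $\ell_j$ is one of the exceptional indices of Lemma A.3 for the neuron's weights on that block. These events are independent over $j$, and each has probability at most $2/r$. The probability that at least $\Delta$ blocks are visible is at most
$$\binom{nm}{\Delta}\Big(\frac2r\Big)^\Delta\le\Big(\frac{2n}m\Big)^\Delta\le m^{-\Delta/2}.$$
So, except with probability $m^{-\Delta/4}\le\gamma/2$, every neuron has fewer than $\Delta$ visible blocks.

Fix such an $\boldsymbol\ell$. Given $\mathbf b$, the input of a neuron is a sum of independent block contributions. Its law depends only on the bits of the visible blocks. The conditional mean of the neuron is thus a function of fewer than $\Delta$ bits, and $\mathbb E[z_c(\mathbf x)\mid\mathbf b,\boldsymbol\ell]$ is a polynomial of degree less than $\Delta$ in $\mathbf b$. By (12),
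$$\mathbb E[\operatorname{mar}(\mathbf z,\mathbf x,y)\mid\boldsymbol\ell]\le\mathbb E[z_y(\mathbf x)-z_{y'}(\mathbf x)\mid\boldsymbol\ell]=0.$$
By Jensen's inequality, the conditional mean of $\log(1+e^{-\operatorname{mar}})$ is at least $\log2$.

This loss is nonnegative. By (13) and Part 3 of Lemma A.3, the complement of $\mathcal E$ contributes at most $3nm\,e^{m^3-m^4/2}\le\gamma/2$ to its mean. On $\mathcal E$, the input lies in the attack ball of its rounding. Therefore
$$R_{adv}(\mathbf z)\ge(1-\gamma/2)\log2-\gamma/2\ge\log2-\gamma.$$
This proves Part 2.

**Risk Comparison.** By Part 1, an MLP that replaces the ensemble has margin at least one on all attack balls. Its risk is at most $\log(1+e^{-1})<\log2-\gamma$. Under Assumption 4.4, its width must therefore exceed $W_0$. This completes the proof of Theorem 4.1.

**Finite Precision.** Suppose that an MLP as in Part 3 has positive margin on all attack balls. Its parameters are multiples of $2^{-m}$ of magnitude at most $2^m$.

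On each ball, the piecewise linear function $z_y-z_c$ attains its minimum at a vertex of the arrangement formed by the neuron hyperplanes and the faces of the ball. By Cramer's rule, the coordinates of this vertex have a common denominator at most $d!\,4^{md}=e^{O(m^2)}$. The minimum is positive, so it is at least $e^{-O(m^2)}$.

Multiplying the logits by $e^{O(m^2)}$ now gives margin at least one on all attack balls, while (13) still holds. This contradicts the risk bound, and Part 3 follows.

**Ambiguous Pairs.** Let $\sigma$ be softplus, and let $\mathbf G$ be the logit Jacobian of a member. Its last $C$ columns form the identity, and the remaining part has norm $O(m^{-2})$. So its singular values lie in $[1,2]$. The matrix $\mathbf M_{\mathbf h}$ of [1] is a factor of $\mathbf G\mathbf G^T$, so $\|\mathbf M_{\mathbf h}\|_2\le2$ and $\|\mathbf M_{\mathbf h}^\dagger\|_2\le1$. The logit Hessians have norm $O(m^{-2})$, so the cross-entropy curvature is at most $\tilde\lambda=5$.

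The remaining constant $\xi$ of [1] must satisfy
$$\|\nabla\ell_{CE}(\mathbf x)-\nabla\ell_{CE}(\mathbf x')\|_2^2-\|\mathbf M_{\mathbf h}^T(\mathbf h(\mathbf x)-\mathbf h(\mathbf x'))\|_2^2\ge\xi\|\mathbf x-\mathbf x'\|_2^2.$$
Since $\mathbf h$ is 2-Lipschitz in $L_2$, we may take $\xi=-16$. With these constants, a differently labeled pair is ambiguous when its Euclidean distance is at most $1/(J\sqrt{41C})$. The diameter of $D$ is at most $4\sqrt d/m$, which tends to zero. This proves Part 4. ∎

**Without the Norm Bound.** Let $C\ge3$. Build the dataset from the winner problem with group sizes 2 and 1, which is covered by Lemma A.2. Use two members with logits
$$\big(m^2(f_{1,i}-f_{2,1}),\,1,\,0,\dots,0\big),\qquad i=1,2.$$
Their path norms are at most $2m^{c_5+2}\le1/\gamma$, and their logits change by $O(m^{-2})$ within distance $2\gamma$.

If group 1 wins, one member gives class 1 the score $1-o(1)$, and neither member gives another class more than $e/(e+1)$. If group 2 wins, both members prefer class 2 by a constant. The average ensemble thus has constant margin on all attack balls. The single-classifier argument is unchanged, and it gives the bound $\exp(\Omega(\log^2(1/\gamma)))$ stated in Section 4.

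### A.5 Proof of Proposition 4.6

The summed logits order the classes by the products $h^1_ch^2_c$. Suppose that $\mathbf h^1$ handles $\mathbf x$. If $\mathbf h^2$ also handles $\mathbf x$, both predict $y$ and we are done.

Otherwise $\mathbf h^2$ handles $\mathbf x'$. At $\mathbf x$, for all $c\ne y$, we then have
$$h^1_y\ge\tau,\qquad h^1_c\le\frac{1-\tau}{C-1},\qquad h^2_c\le\tau.$$
Summing the bounds on the $C-2$ scores of $\mathbf h^2$ outside $\{y,y'\}$ gives $h^2_y\ge(1-h^2_{y'})/(C-1)\ge(1-\tau)/(C-1)$. Hence $h^1_yh^2_y\ge\tau(1-\tau)/(C-1)\ge h^1_ch^2_c$. ∎

## B A Toy Example for Theorem 4.1

Take three two-class members with logit differences $1+s_1$, $1+s_2$ and $-1$, where $|s_1|,|s_2|<\frac12$. The max ensemble predicts class 1 when $\max(s_1,s_2)>0$, and class 2 on the negative quadrant.

No polynomial in $(s_1,s_2)$ has this sign pattern near the origin, which is essentially the obstruction of Minsky and Papert [7]. Its lowest nonzero homogeneous part would be nonpositive on the negative quadrant and nonnegative on the other three. If that part has even degree, it vanishes on the negative quadrant. If it has odd degree, it vanishes on the two mixed quadrants. Both are impossible.

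At margin $\gamma$, this one corner costs degree of order $\log(1/\gamma)$. Removing the second member removes the corner, which explains the exception $N=C=2$. The average combiner has no such corner, because its score is a smooth function of the logits.
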